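\documentclass[a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand*{\FN}{\mathit{FN}}
\newcommand{\mon}[1]{\mathrm{mon}\left(#1\right)}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}{Example}

\title{Satiation and Ruin beyond the Finite Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the simple sum criterion of Sakahara and Sato, a game is repeated a huge number of times, and all huge gains count as the same, as do all huge losses.
Equilibria then depend on where the zero of each payoff scale lies.
This paper asks who can be ruined, that is, left with a huge loss, in a pure subgame perfect equilibrium.
We answer the question for every two-player strategic game that has a pure Nash equilibrium and in which each player's highest payoff exceeds the minmax value.
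A player is safe exactly when he can avoid losses by himself, or can tie his payoff, in a precise sense, to that of an opponent who can.
The equilibrium mean payoffs are exactly the feasible vectors that give each safe player at least zero.
For many players no computable criterion exists: there is a single game for which the question is undecidable as rational constants are added to the payoffs.
\end{abstract}

\section{Introduction}

Backward induction rests on the assumption that a player cares about the last unit of payoff, however much has been won or lost before.
Sakahara and Sato \cite{SS} remove this assumption by repeating a game a huge number of times in the sense of Alternative Set Theory (AST for short).
Under their \textit{simple sum} criterion every huge gain is worth $\infty$ and every huge loss $-\infty$.
They show that an outcome with positive payoffs for everybody can then be sustained, since satiated players have nothing to gain.
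They also observe that their equilibrium of the Prisoner's Dilemma breaks down when $4$ is subtracted from every payoff.

The observation points to another side of satiation.
A player who does not mind the cost of cooperating does not mind the cost of fighting either.
Can she use this indifference to ruin her opponent, and how does the answer depend on the zeros of the payoff scales?

Suppose, for example, that a profitable firm threatens a rival with a permanent price war.
The threat costs her nothing as long as she will end with a huge profit.
The rival, however, may resist until that profit is in danger, and at that moment she begins to count again.
He must not resist for too long, because once she is beyond rescue she is indifferent for a second time.
The credibility of a threat thus depends on the balances of both players, which the victim can manipulate.

The present paper solves this problem in pure strategies for two-player strategic games that have a pure Nash equilibrium and in which each player's highest payoff exceeds the minmax value.
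Theorem \ref{main} gives an explicit test.
A player who passes it never ends with a loss, a player who fails it can be ruined, and nothing else restricts the feasible mean payoffs.
Theorem \ref{many} shows that no such test is possible for many players.
There is one fixed game for which no algorithm can tell, from the constants added to the payoffs, whether the first player can be ruined.

The folk theorems for finitely repeated games, due to Beno\^{\i}t and Krishna \cite{BK}, Smith \cite{Smith} and Demeze-Jouatsa \cite{DJ}, do not address the question, and neither do the approximate equilibria of Radner \cite{Radner}.
In all of them, adding a constant to a player's payoffs changes nothing.
Balances do matter in the games with ruin of Rosenthal and Rubinstein \cite{RR}, but there a player drops out when his wealth is exhausted, whereas here only the final total counts.
The closest relative of our test is the approachability condition of Blackwell \cite{Blackwell}, of which only a part turns out to be needed.
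Undecidability is known for subgame perfect equilibria of energy games on graphs (Brice, Raskin and van den Bogaard \cite{BRB}, Brice \cite{Brice}) and for robot games (Niskanen, Potapov and Reichert \cite{NPR}).
Those models compare counters with exact thresholds.
No such comparison is available here, since a finite change of the balances leaves all preferences as they were.

\section{Hugely Repeated Games}

Let us first recall the numbers of AST (Vop\v{e}nka \cite{ast}).
The class $N$ of natural numbers properly contains the class $\FN$ of finite ones, and the members of $N\setminus\FN$ are called \textit{huge}.
The \textit{monad} $\mon{q}$ of a rational number $q$ is $\infty$ if $q$ exceeds every finite number, $-\infty$ if $-q$ does, and otherwise the real number indiscernible from $q$.

Throughout, $N$ is taken to be a nonprincipal ultrapower of the ordinary natural numbers, so that sets are the internal sets of nonstandard analysis.
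In particular, an arithmetical statement that holds for all sufficiently large finite numbers holds for all huge ones.
This principle is called \textit{transfer}.

A \textit{strategic game} $G$ has players $1,\ldots,n$, finite action sets $A_i$, and payoff functions $U_i$ on $A=\prod_iA_i$ with finite rational values.
Its \textit{feasible set} and \textit{minmax values} are
\[
F=\mathrm{conv}\{U(a)\,;\,a\in A\},\qquad m_i=\min_{a_{-i}}\max_{a_i}U_i(a_i,a_{-i}).
\]

\begin{defn}
$G$ is \textit{regular} if it has a pure Nash equilibrium and $\max_aU_i(a)>m_i$ for every $i$.
\end{defn}

The second condition only says that the payoff from a best reply depends on what the others do.

\begin{defn}[after Sections 5 and 7.1 of \cite{SS}]
Let $\tau$ be huge.
In the game $\mathbf{G}^\tau$, $G$ is played $\tau$ times, and a strategy is a set function that assigns an action to each nonterminal history.
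If $X_i=\sum_{s=1}^\tau U_i(a^s)$ is the \textit{total} of player $i$, the \textit{simple sum payoff} is $\mon{X_i}$.\footnote{In \cite{SS} this payoff is written out for histories consistent with the perspective view, where it equals the monad of the total. Here all histories are admitted, so that a player may deviate in any single period.}
The player is \textit{ruined} if this payoff is $-\infty$.
The \textit{mean payoff} is the vector $(\mon{X_i/\tau})_i\in F$.
\end{defn}

An \textit{equilibrium} always means a subgame perfect equilibrium in pure strategies.
Mean payoffs serve only to describe the play; the players maximise their simple sum payoffs.

A subgame is determined by its \textit{state} $(x,t)$, where $x$ is the vector of payoffs accumulated so far and $t$ is the number of periods left.
The \textit{reserve} of player $i$ is
\[
y_i=x_i+t\,m_i .
\]
By choosing a best reply in every period, the player obtains a total of at least $y_i$.
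When $a$ is played, the reserve changes by $g_i(a)=U_i(a)-m_i$, and at $t=0$ it equals the total.

\begin{ex}[Price War]\label{war}
Player 1 is a small firm and chooses a row, while player 2 is a large firm and chooses a column.
The parameter $\kappa$ is rational, with $1\leq\kappa<5$.
\begin{center}
\renewcommand\arraystretch{1.4}
\begin{tabular}{r|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{Fight}&\multicolumn{1}{c}{Settle}\\\cline{2-3}
Comply&$-1,\ 1$&$\kappa,\ 3$\\\cline{2-3}
Resist&$-1,\ -2$&$5,\ 2$\\\cline{2-3}
\end{tabular}
\end{center}
The game is regular, with $m=(-1,2)$ and the unique Nash equilibrium (Resist, Settle).
Playing (Comply, Fight) after every history is a Nash equilibrium of $\mathbf{G}^\tau$ with payoffs $(-\infty,\infty)$.
It is not subgame perfect: after $\lfloor\tau/3\rfloor$ periods of resistance, player 2 is heading for a finite total and prefers to settle.
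Whether other strategies can ruin player 1 will turn out to depend on $\kappa$.
\end{ex}

\section{Capped Games}

Until Section \ref{sec_many}, $G$ is a regular two-player game, and $j$ denotes the opponent of $i$.
After multiplication by a common denominator, the payoffs may be assumed to be integers with $|U_i|\leq M$.
Thus $|g_i|\leq2M$.

\begin{defn}
For a positive integer $K$, the \textit{$K$-capped game} is the repeated game in which player $i$ maximises $\max(-K,\min(X_i,K))$.
The set $R_i$ consists of the states $(x,t)$, with $x$ an integer vector, from which this game has an equilibrium with $X_i\leq-K$.
\end{defn}

If $K$ is huge, the simple sum payoff is a nondecreasing function of the capped payoff.
Every equilibrium of the $K$-capped game is then an equilibrium under the simple sum criterion.
The constructions below are carried out for finite $K$ and finite horizons, and are transferred at the end.
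Their constants may depend on $K$, but never on the state.

Repeating a Nash equilibrium of $G$ is an equilibrium from every state.
Hence a state belongs to $R_i$ if all plays from it end with $X_i\leq-K$.
Other equilibria are built from a path and punishments, as in Abreu \cite{Abreu}.

\begin{lemma}\label{path}
Consider a path from a state $(x,t)$ that ends with $|X_1|,|X_2|\geq K$.
Suppose that, for each player $i$ with $X_i\leq-K$, every state reached by a first deviation of $i$ alone belongs to $R_i$.
Then the path is the outcome of an equilibrium of the $K$-capped game.
\end{lemma}

\begin{proof}
After such a deviation, play an equilibrium with $X_i\leq-K$.
After any other first deviation, repeat a Nash equilibrium of $G$.
This gives an equilibrium in every subgame off the path.
On the path, a player with $X_i\geq K$ already has the highest capped payoff, and a player with $X_i\leq-K$ receives $-K$ whatever he does.
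\end{proof}

\section{Protected Players}

A player with a nonnegative minmax value cannot be ruined.
There is a second, less obvious, source of safety.

\begin{defn}\label{protected}
Player $i$ is \textit{protected} if $m_i\geq0$, or if $m_j\geq0$ and there is a number $\lambda>0$ such that
\begin{itemize}
\item[(P1)] for every $a_j$ there is $a_i$ with $U_i(a_i,a_j)\geq\lambda U_j(a_i,a_j)$, and
\item[(P2)] every $v\in F$ with $v_j\geq m_j$ satisfies $v_i\geq\lambda v_j$.
\end{itemize}
Let $F^*=\{v\in F\,;\,v_i\geq0\text{ for every protected player }i\}$.
\end{defn}

Condition (P2) has to be checked only at the vertices of a rational polygon.
Both conditions are therefore finite combinations of rational linear inequalities in $\lambda$.
They can be tested mechanically, and $\lambda$ can be taken to be rational.

\begin{prop}\label{safe}
A protected player $i$ has $X_i\geq0$ in every equilibrium of $\mathbf{G}^\tau$.
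The same holds in the $K$-capped game starting from $(0,T)$, for every $K\geq2M$ and every $T$.
\end{prop}

\begin{proof}
Let $i=1$.
It suffices to find a strategy that gives him a nonnegative total against the equilibrium strategy of player 2.
If $m_1\geq0$, best replies do so.
Otherwise $m_2\geq0$, so that $y_2\geq0$ at the start.
Let player 1 reply as in (P1) as long as $y_2\geq2M$, and return to his equilibrium strategy for good when $y_2<2M$ first holds.
Up to and including that moment, $x_1\geq\lambda x_2$ and $y_2\geq0$.

If the game ends no later than that moment, then $X_1\geq\lambda X_2\geq0$.
Otherwise he returns at a state $(x,t)$ with $t>0$ and $0\leq y_2<2M$.
Player 2 can secure $y_2$ in this subgame, and she strictly prefers $y_2$ to every smaller integer.
By subgame perfection, $X_2\geq y_2$.
The feasible vector $v=(X-x)/t$ therefore has $v_2\geq m_2$, and (P2) gives $v_1\geq\lambda v_2$.
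Again $X_1\geq\lambda X_2\geq0$.
\end{proof}

In words, player 1 ties his balance to that of his opponent and lets her exhaust her reserve.
He stops just before she is lost.
From then on she must earn her minmax value on average, and by (P2) she cannot do so without saving him too.

\section{Punishments}

Let us now show that there is no third source of safety.
Two punishments are needed, according to whether the punisher can still be saved.
The cap $K$ is fixed throughout the section.

\subsection{Mutual Ruin}

Let $p_j$ be an action of $j$ that holds $i$ to $m_i$, so that $g_i(a)\leq0$ whenever $a_j=p_j$.
The profile $p=(p_1,p_2)$ is the mutual minmax profile used by Fudenberg and Maskin \cite{FM}.
It may seem that two players with very negative reserves can simply play $p$ to the end.
However, one of them may deviate so as to raise the reserve of the other, who then has something to lose by punishing.
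The next lemma deals with this possibility.

\begin{lemma}\label{mutual}
There is $C_0>0$ such that every state with $y_1,y_2\leq-C_0$ belongs to $R_1\cap R_2$.
\end{lemma}

\begin{proof}
Let $A^p=\{a\in A\,;\,a_1=p_1\text{ or }a_2=p_2\}$ and $\gamma_j=\max_{a\in A^p}g_j(a)$.
This is a nonnegative integer, since a best reply to $p_i$ gives $g_j=0$.
If $\gamma_j>0$, the maximum is attained at a profile $q^j$ in which $j$ plays $p_j$.
Put $D=K+4MK$ and define a set of states by
\[
P=\begin{cases}
\{\,y_1/\gamma_1+y_2/\gamma_2+t\leq-D-K\,\}&\text{if }\gamma_1\gamma_2>0,\\
\{\,y_k\leq-D\text{ for each }k\text{ with }\gamma_k=0\,\}&\text{if }\gamma_1\gamma_2=0.
\end{cases}
\]
A profile in $A^p$ never leads out of $P$.
In the first case this is because one of $g_1/\gamma_1$ and $g_2/\gamma_2$ is at most $0$, the other is at most $1$, and $t$ falls by $1$.
In the second case it is immediate.
In both cases, the definition also shows that
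\begin{equation}\label{inP}
\text{in }P,\quad y_j>-K\ \text{ implies }\ \gamma_j\geq1\text{ and }y_i\leq-D.
\end{equation}

Let us prove by induction on $t$, for both $i$ at once, that every state of $P$ with $y_i\leq-K$ belongs to $R_i$.
This is clear for $t=0$.
For $t>0$ there are three cases.

Suppose that $y_j\leq-K$ as well.
The path that repeats $p$ ends with both totals at most $-K$.
A deviation by either player stays in $P$ and does not raise the reserve of that player.
Lemma \ref{path} and the induction hypothesis apply.

Suppose that $y_j>-K$ and $t\geq2K$.
By (\ref{inP}), $q^j$ is defined, and repeating it gives $X_j=y_j+t\gamma_j\geq K$ and $X_i\leq-K$.
Since $j$ plays $p_j$, a deviation by $i$ stays in $P$ and does not raise $y_i$.
Lemma \ref{path} applies again.

Suppose finally that $y_j>-K$ and $t<2K$.
By (\ref{inP}), every play ends with $X_i\leq-D+2Mt\leq-K$.
This completes the induction.

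If $\gamma_1\gamma_2=0$, the lemma follows with $C_0=D$.
If $\gamma_1\gamma_2>0$, put $C_0=2M(D+2K)$.
A second induction on $t$ shows that every state with $y_i\leq-C_0$ belongs to $R_i$.
Indeed, if $y_j+t\gamma_j\geq K$, apply Lemma \ref{path} to the path that repeats $q^j$, from which deviations by $i$ preserve $y_i\leq-C_0$.
Otherwise $y_j/\gamma_j+t<K$ and $y_i/\gamma_i\leq-D-2K$, so that the state lies in $P$.
\end{proof}

\subsection{One-Sided Ruin}

For $\lambda\geq0$ let
\[
\mu(\lambda)=\min_{a_2}\max_{a_1}\bigl(U_1(a_1,a_2)-\lambda U_2(a_1,a_2)\bigr).
\]
The function $\mu$ is continuous, $\mu(0)=m_1$, and (P1) for player 1 says that $\mu(\lambda)\geq0$.
To force the payoffs $(-\infty,\infty)$ against every strategy, player 2 would need $\mu(\lambda)<0$ for all $\lambda\geq0$, which is a condition of Blackwell's type \cite{Blackwell}.
The next lemma requires it only on an interval.
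Its proof uses a smooth potential, in the manner of Hart and Mas-Colell \cite{HM}.

For a rational $v\in F$, a \textit{$v$-block} is a finite sequence of action profiles whose average payoff is $v$.

\begin{lemma}\label{steer}
Suppose that $\Lambda\geq0$ and $v,w\in F$ are rational and satisfy
\begin{equation}\label{hyp}
\mu<0\text{ on }[0,\Lambda],\qquad w_2>m_2,\qquad w_1<\Lambda w_2,\qquad v_1<0<v_2 .
\end{equation}
Then there are $\delta>0$ and $C$ such that $R_1$ contains every state with
\[
x_1+\Lambda\max(-x_2,0)-\delta t\leq-C.
\]
\end{lemma}

\begin{proof}
Choose $\delta>0$ such that $\mu\leq-2\delta$ on $[0,\Lambda]$, $w_1-\Lambda w_2\leq-\delta$ and $v_1\leq-\delta$.
Fix a $v$-block and a $w$-block of a common length $b$.
Put $B=M^2/\delta$ and $u_0=K+2bM+B\Lambda$, and define
\[
\varphi(u)=\max_{0\leq\lambda\leq\Lambda}\Bigl(\lambda(u_0-u)-\frac{B\lambda^2}{2}\Bigr),\qquad
\Psi(x,t)=x_1+\varphi(x_2)-\delta t .
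\]
The maximiser $\lambda(u)$ is the point of $[0,\Lambda]$ nearest to $(u_0-u)/B$, and $\varphi'(u)=-\lambda(u)$.
Hence $\varphi$ is nonincreasing, has slope $-\Lambda$ for $u\leq K+2bM$, and has a $1/B$-Lipschitz derivative.
Moreover,
\[
0\leq\varphi(u)\leq\Lambda u_0+\Lambda\max(-u,0).
\]
It therefore suffices to find $C_1$ such that $R_1$ contains every state with $\Psi\leq-C_1$.

The potential has three properties.
\begin{itemize}
\item[(a)] It changes by at most $E=M(1+\Lambda)+\delta$ in any period.
\item[(b)] It is not increased by a complete $v$-block, nor by a complete $w$-block that starts with $x_2<K+bM$.
\item[(c)] It falls by at least $\delta/2$, whatever player 1 does, if player 2 \textit{steers}, that is, takes an action attaining $\mu(\lambda(x_2))$.
\end{itemize}
For (b), the changes are at most $b(v_1+\delta)$ and $b(w_1-\Lambda w_2+\delta)$ respectively.
For (c), the change is at most $U_1-\lambda(x_2)U_2+M^2/(2B)+\delta\leq-\delta/2$.

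With $C_0$ from Lemma \ref{mutual}, choose integers $t_0\geq2bE/\delta$ and $t_1\geq t_0$ such that
\[
t_1(w_2-m_2)\geq K+C_0+2M(t_0+b),
\]
and put $C_1=C_0+K+(M+\delta)t_1$.
Let $\Psi(x,t)\leq-C_1$, and argue by induction on $t$.

If $t<t_1$, every play ends with $X_1\leq x_1+Mt\leq-K$.
If $y_2\leq-C_0$, Lemma \ref{mutual} applies, because $m_1=\mu(0)\leq-\delta$ gives $y_1\leq x_1-\delta t\leq-C_0$.

There remains the case $t\geq t_1$, $y_2>-C_0$.
Consider the following path.
For $t_0$ periods, player 2 steers and player 1 takes some fixed action.
Then blocks are played, the last one being cut short if necessary.
A $w$-block is used if $x_2<K+bM$ at its start, and a $v$-block otherwise.

By (c), $\Psi\leq-C_1$ throughout the steering periods, and also after a deviation by player 1 in one of them.
By (b) and (c), every block starts with $\Psi\leq-C_1-bE$.
By (a), $\Psi\leq-C_1$ holds within the blocks too, and after any first deviation from them.
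Thus every first deviation by player 1 leads into $R_1$ by the induction hypothesis, and the path ends with $X_1\leq-C_1\leq-K$.

If some block starts with $x_2\geq K+bM$, then so do all later blocks, since $v_2>0$, and hence $X_2\geq K$.
Otherwise all but at most $t_0+b$ periods belong to complete $w$-blocks.
In terms of the initial state,
\[
X_2\geq x_2+tw_2-2M(t_0+b)=y_2+t(w_2-m_2)-2M(t_0+b)\geq K.
\]
In either case Lemma \ref{path} shows that $(x,t)\in R_1$.
\end{proof}

The punisher is not guaranteed a huge gain, and persistent resistance may well ruin her.
What matters is that, as long as she can be saved, she expects to be saved if the resistance stops now.

\section{Equilibrium Payoffs of Two-Player Games}

The hypotheses of Lemma \ref{steer} fit the definition of protection exactly.

\begin{lemma}\label{geometry}
Suppose that player 1 is not protected.
Then $F^*$ contains a point with $v_1<0$ and $v_2\neq0$.
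Moreover, for every rational $v\in F$ with $v_1<0<v_2$ there are rational $\Lambda\geq0$ and $w\in F$ satisfying (\ref{hyp}).
\end{lemma}

\begin{proof}
By assumption $m_1<0$.
If $m_2<0$, neither player is protected, and $U(p)\in F^*$ has two negative coordinates.
The second claim holds with $\Lambda=0$ and $w=v$.

Let $m_2\geq0$.
Suppose that $F$ misses the open quadrant $\{v_1<0<v_2\}$.
By separation there are $\alpha,\beta\geq0$, not both zero, with $\alpha v_1\geq\beta v_2$ on $F$.
Since $\max U_2>m_2\geq0$, it follows that $\alpha>0$.
Now $\beta=0$ would give $m_1\geq0$, and $\beta>0$ would give (P1) and (P2) with $\lambda=\beta/\alpha$.
This contradiction proves the first claim.

For the second, put
\[
\theta=\inf\{\max(w_1,0)/w_2\,;\,w\in F,\ w_2>m_2\}.
\]
By regularity, the points $w$ considered here exist, and they are dense in $F\cap\{w_2\geq m_2\}$.
Hence (P2) holds whenever $0<\lambda\leq\theta$, and (P1) must fail for these $\lambda$.
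Together with $\mu(0)<0$, this gives $\mu<0$ on $[0,\theta]$, and by continuity on $[0,\Lambda]$ for some rational $\Lambda>\theta$.
The definition of $\theta$ provides a rational $w\in F$ with $w_2>m_2$ and $w_1<\Lambda w_2$.
\end{proof}

The next proposition concerns ordinary finitely repeated games and involves no huge numbers.

\begin{prop}\label{capped}
Let $G$ be a regular two-player game with integer payoffs bounded in absolute value by $M$, and fix $K\geq2M$.
The set of vectors $X/T$ given by the equilibria of the $K$-capped game from $(0,T)$ is contained in $F^*$, and converges to $F^*$ in the Hausdorff distance as $T\to\infty$.
\end{prop}

\begin{proof}
The inclusion is Proposition \ref{safe}.
In particular, $F^*$ contains the payoff of a Nash equilibrium of $G$.

Let $v\in F^*$ be rational with $v_1v_2\neq0$, and consider the path that repeats a $v$-block of length $b$.
Every state $(x,t)$ on this path, or reached by a first deviation from it, satisfies $|x_i-(T-t)v_i|\leq2bM$ for both $i$.
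Let us check that Lemma \ref{path} applies for all large $T$.
Certainly $|X_1|,|X_2|\geq K$, and if $v_1,v_2>0$ nothing more is required.

If $v_1,v_2<0$, neither player is protected, so that $m_1,m_2<0$.
At all the states in question,
\[
y_i\leq T\max(v_i,m_i)+2bM,
\]
and Lemma \ref{mutual} applies for large $T$.
If $v_1<0<v_2$, player 1 is not protected.
Take $\Lambda$ from Lemma \ref{geometry} and $\delta$ from Lemma \ref{steer}.
At all the states in question,
\[
x_1+\Lambda\max(-x_2,0)-\delta t\leq T\max(v_1,-\delta)+2bM(1+\Lambda),
\]
and Lemma \ref{steer} applies for large $T$.
The case $v_2<0<v_1$ is symmetric.

If the rational polygon $F^*$ is not contained in a coordinate axis, such points $v$ are dense in it, and convergence follows by compactness.
Suppose instead that $F^*$ lies in an axis, say $v_2=0$.
By Lemma \ref{geometry} both players are protected.
If $F^*$ had a point with $v_1>0$, convexity would force $U_2\leq0$ everywhere, and so $m_2<0$ by regularity.
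The protection of player 2 would then require $m_1\geq0$ and (P2) for $i=2$.
But (P2) fails at a maximiser of $U_1$, where $U_1>0\geq U_2$.
Hence $F^*=\{0\}$, and repeating the Nash equilibrium attains it.
\end{proof}

\begin{thm}\label{main}
Let $G$ be a regular two-player game and let $\tau$ be huge.
Under the simple sum criterion, the following hold for the pure subgame perfect equilibria of $\mathbf{G}^\tau$.
\begin{enumerate}
\item A protected player has a nonnegative total in every equilibrium.
\item A player who is not protected is ruined in some equilibrium.
\item The equilibrium mean payoffs are exactly the points of $F^*$.
\end{enumerate}
\end{thm}

\begin{proof}
The first claim, and with it one half of the third, is Proposition \ref{safe}.
Let $v\in F^*$, and let $\hat v$ be a rational vector whose monad is $v$.
Consider the set of $K\leq\tau$ for which the $K$-capped game from $(0,\tau)$ has an equilibrium with $|X_i/\tau-\hat v_i|\leq1/K$ for both $i$.
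By Proposition \ref{capped} and transfer, it contains every finite $K\geq2M$.
Its largest element is therefore huge.
The corresponding equilibrium is an equilibrium of $\mathbf{G}^\tau$ with mean payoff $v$.
The second claim follows from the third and Lemma \ref{geometry}.
\end{proof}

The minmax values thus no longer act as lower bounds on mean payoffs.
They only help to decide whether a player's lower bound is zero or is absent altogether.
Let us look at two examples.

\begin{ex}[The Prisoner's Dilemma]
Take the payoffs $(3,3)$, $(0,4)$, $(4,0)$, $(1,1)$ used in \cite{SS}, and subtract a rational $c_i$ from those of player $i$.
Mutual confession pays $m_i=1-c_i$.
Player $i$ is protected if $c_i\leq1$, and is otherwise ruined by repeated confession.
For $c_1=c_2=4$, where the strategies constructed in \cite{SS} cease to be an equilibrium, Theorem \ref{main} shows that every feasible mean payoff is attained by some equilibrium, including that of permanent silence.
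\end{ex}

\begin{ex}[Price War continued from Example \ref{war}]
Player 2 is protected because $m_2=2$.
For player 1, (P1) holds exactly when $1/2\leq\lambda\leq5/2$.
The set $F\cap\{v_2\geq2\}$ is the triangle with vertices $((\kappa-1)/2,2)$, $(\kappa,3)$ and $(5,2)$, so that (P2) holds exactly when $\lambda\leq(\kappa-1)/4$.
Consequently, \textit{player 1 can be ruined if and only if $\kappa<3$}.

Neither the best replies nor the minmax values change at this threshold.
At $\kappa=2$, every feasible and individually rational vector gives player 1 at least $1/2$, and by resisting he can keep $X_1\geq X_2$ against every strategy.
Nevertheless $(-\infty,\infty)$ is an equilibrium payoff.
At $\kappa=4$ he is safe, but only because his opponent is.
If $3$ is subtracted from all of \textit{her} payoffs, then $m_2<0$ and \textit{he} can be ruined.

The example also shows why the second condition of regularity is imposed.
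Replace the entry $(\kappa,3)$ by $(-1,2)$, so that $\max U_2=m_2$ and (P2) fails for every $\lambda>0$.
In equilibrium player 2 never fights when her reserve is finite, since she could not make up the loss.
Permanent resistance therefore yields $X_1\geq X_2/2\geq0$, and player 1 is safe without being protected.
\end{ex}

\section{Games with Many Players}\label{sec_many}

With more players, the victim can try to keep several reserves alive at once, and he can choose which ones.
This freedom is enough to encode a computation.
In this section $\|\cdot\|$ is the maximum norm, and $G+c$ is the game obtained by adding $c_i$ to every payoff of player $i$.

\subsection{Orbits and Curves}

By Minsky \cite{Minsky}, there is a machine with two counters for which no algorithm decides, from the initial contents of the counters, whether it halts.
Fix such a machine.
The following lemma is a version of the well-known simulation of machines by piecewise linear maps; see Koiran, Cosnard and Garzon \cite{KCG}.

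\begin{lemma}\label{orbit}
There is a $\frac12$-Lipschitz map $\Phi:\mathbb{R}^d\to\mathbb{R}^d$, built from rational linear functions by sums, maxima and minima, with the following property.
From each input of the machine one can compute a rational $s^0$ with $\|s^0\|\leq1/32$ such that the machine halts if and only if some iterate $\Phi^k(s^0)$ has a positive first coordinate.
\end{lemma}

\begin{proof}
Label the halting state by $1$ and the other states by distinct nonpositive integers.
Represent the state $q$ with counters $n_1,n_2$ by $(q,2^{-n_1},2^{-n_2})$.
Consider the boxes $S=\{q\}\times I\times I'$, where each of $I,I'$ is $[0,\frac12]$ or $\{1\}$.
On each box, one step of the machine is given by a rational affine map $\phi_S$, taken to be the identity if $q=1$.
The boxes are compact and disjoint.
Hence, for a large integer $C$, the map defined in each coordinate by $\min_S(\phi_S(s)+C\,\mathrm{dist}(s,S))$ agrees with $\phi_S$ on every $S$.
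Each distance is a maximum of affine functions.

Add a coordinate that is initially $1$ and is left unchanged, and multiply every constant term by it.
The resulting map has the required form, and is positively homogeneous and Lipschitz.
Multiplying the map and the initial point by small positive rationals gives the two bounds, and changes the iterates only by positive factors.
\end{proof}

Write $z=(s,\eta)\in\mathbb{R}^d\times\mathbb{R}$ and $\hat\Phi(z)=(\Phi(s),\eta/2)$.
A \textit{position} $\xi=(r,z,r',z')$ consists of two real \textit{clocks} $r,r'$ and two \textit{registers} $z,z'$.
Let $Z$ be the set of positions satisfying
\begin{equation}\label{Z}
\|z-z'\|\leq|r-r'|,\qquad\|z-\hat\Phi(z')\|\leq|r-r'/2|,\qquad s_1\leq\eta .
\end{equation}
Put $r_k=2^{-k-3}$ and $z^0=(s^0,0)$.
The initial position is $\xi^0=(r_0,z^0,r_0,z^0)$.

\begin{lemma}\label{curve}
If the machine does not halt, there is a $1$-Lipschitz curve $\sigma:(-\infty,r_0]\to\mathbb{R}^{d+1}$ such that $\sigma(r_0)=z^0$ and $(r,\sigma(r),r',\sigma(r'))\in Z$ for all $r,r'\leq r_0$.
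\end{lemma}

\begin{proof}
Let $s(r)$ be affine on $[r_1,r_0]$, with $s(r_0)=s^0$ and $s(r_1)=\Phi(s^0)$.
It is $1$-Lipschitz there, since $\|s^0-\Phi(s^0)\|\leq3/64<r_0-r_1$.
Extend it to $(0,r_0]$ by $s(r/2)=\Phi(s(r))$.
As $\Phi$ is $\frac12$-Lipschitz and fixes $0$, the extension is $1$-Lipschitz and tends to $0$ with $r$.
Let $\eta(r)=\min_k|r-r_k|$.
Put $\sigma(r)=(s(r),\eta(r))$ for $r>0$ and $\sigma(r)=0$ for $r\leq0$.

Then $\sigma$ is $1$-Lipschitz and $\sigma(r/2)=\hat\Phi(\sigma(r))$, which gives the first two inequalities of (\ref{Z}).
The third follows from the Lipschitz bound, because $s(r_k)=\Phi^k(s^0)$ has a nonpositive first coordinate for every $k$.
\end{proof}

\subsection{The Game}

The set $Z$ is a finite union of rational polyhedral cones.
Hence there are rational linear forms $\ell_3,\ldots,\ell_n$ and a family $\mathcal{J}$ of nonempty subsets of $\{3,\ldots,n\}$ such that
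\[
Z=\bigcup_{J\in\mathcal{J}}\{\xi\,;\,\ell_j(\xi)\geq0\text{ for all }j\in J\}.
\]
The forms may be scaled so that $|\ell_j(\xi)|\leq\|\xi\|$.
Call $W\subseteq\{3,\ldots,n\}$ \textit{free} if it contains no member of $\mathcal{J}$.

The game $G_0$ has $n$ players, of whom $3,\ldots,n$ are called \textit{creditors}.
Player 1 either waits or makes a \textit{move} $e\in\{-1,1\}^{d+1}$.
Player 2 chooses L, R, a free set $W$, or Stop.
Each creditor chooses Go or Stop.
Put
\[
\Delta(\mathrm{L},e)=(-1,e,0,0),\qquad\Delta(\mathrm{R},e)=(0,0,-1,e).
\]
The payoffs $(U_1,U_2,U_j)$, where $j$ is any creditor, are as follows.
The bracket $[j\notin W]$ equals $1$ if $j\notin W$ and $0$ otherwise.
\begin{center}
\renewcommand\arraystretch{1.4}
\begin{tabular}{l|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{1 waits}&\multicolumn{1}{c}{1 moves $e$}\\\cline{2-3}
somebody stops&$10,\ 2,\ 0$&$10,\ 3,\ 1$\\\cline{2-3}
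no stop, $a_2\in\{\mathrm{L},\mathrm{R}\}$&$-1,\ 1,\ 0$&$-1,\ -2,\ \ell_j(\Delta(a_2,e))$\\\cline{2-3}
no stop, $a_2=W$&$-1,\ 2,\ -12n[j\notin W]$&$-1,\ -2,\ 0$\\\cline{2-3}
\end{tabular}
\end{center}
The profile $a^*$ in which player 1 waits and all the others stop is a Nash equilibrium.
The minmax values are $-1,2,0,\ldots,0$, so that $G_0$ is regular.
The game does not depend on the input of the machine, which enters only through the constants
\[
c_1=c_2=0,\qquad c_j=\ell_j(\xi^0)\quad(j\geq3).
\]

\begin{thm}\label{many}
Let $\tau$ be huge, and let $G_0+c$ be repeated $\tau$ times under the simple sum criterion.
If the machine halts, player 1 is ruined in some pure subgame perfect equilibrium.
If it does not, he receives $\infty$ in all of them.
Consequently, for the fixed regular game $G_0$, no algorithm decides from a rational vector $c$ whether player 1 can be ruined in the repetition of $G_0+c$.
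\end{thm}

\begin{proof}
Attach a position $\xi$ to every history.
It starts at $\xi^0$, changes by $\Delta(a_2,e)/\tau$ whenever nobody stops, $a_2\in\{\mathrm{L},\mathrm{R}\}$ and player 1 moves $e$, and is otherwise unchanged.
Thus $\|\xi\|\leq2$.
The reserves are $y_2=x_2+2t$ and $y_j=x_j+tc_j$, with initial values $2\tau$ and $\tau\ell_j(\xi^0)$.
In a period in which the position changes, $y_j$ and $\tau\ell_j(\xi)$ change by the same amount.

\medskip
\textit{Suppose that the machine halts}, so that $\Phi^k(s^0)$ has a positive first coordinate for some finite $k$.
Put $K=\lfloor\sqrt\tau\rfloor$ and
\[
W(\xi)=\{j\,;\,\tau\ell_j(\xi)>-K\}.
\]
The following strategies are used as long as nobody except player 1 has deviated from them; otherwise $a^*$ is played to the end.
Player 1 waits and the creditors choose Go.
If $W(\xi)$ is free, player 2 chooses $W(\xi)$, and the position does not change any more.
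Until then she follows a schedule of $2k$ rounds.
For $h=1,\ldots,k$, she chooses L until the total number of moves made against L is $\lfloor\tau(r_0-r_h)\rfloor$, and then R until the total number made against R is the same.
The schedule advances only when player 1 moves, and it contains at most $\tau/4$ moves.

These strategies are well defined, because $W(\xi)$ becomes free no later than the end of the schedule.
Suppose that it does not.
Since $K/\tau$ is indiscernible from $0$, the monad of every position reached then lies in $Z$.
In terms of monads, suppose that $r=r'=r_h$ and $z=z'=(\Phi^h(s^0),0)$ after $2h$ rounds, as is true for $h=0$.
The next round leaves $(r',z')$ unchanged and ends with $r=r'/2$, so that $z=\hat\Phi(z')$ by (\ref{Z}).
The round after it leaves $(r,z)$ unchanged and ends with $r'=r$, so that $z'=z$.
By induction $z=(\Phi^k(s^0),0)$ at the end, which contradicts $s_1\leq\eta$.

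Repeating $a^*$ is an equilibrium of every subgame, so consider a history at which only player 1 has deviated, if anybody.
His total is $-\tau$ whatever he does.
Whatever any other player does, player 1 will wait in all remaining periods.

If $W(\xi)$ is not free, at most $\tau/4$ moves have been made, and by conforming player 2 obtains a total of at least $\tau/4$.
If $W(\xi)$ is free, she obtains $2$ in every remaining period, which is the most she can get while player 1 waits.

A creditor $j$ can get at most $c_j$ in each remaining period, and hence a total of at most $y_j$.
Conforming gives exactly this, unless $W(\xi)$ is free and $j\notin W(\xi)$.
In that case $y_j\leq\tau\ell_j(\xi)\leq-K$, so that every strategy gives $-\infty$.
The strategies thus form an equilibrium, in which player 1 is ruined.

\medskip
\textit{Suppose that the machine does not halt}, and fix any equilibrium.
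Take $\sigma$ from Lemma \ref{curve}, extended by transfer.
Let player 1 deviate as follows.
In a first phase, which lasts as long as $y_2\geq4$, he always moves.
If player 2 is about to choose L, he chooses $e$ so as to move each coordinate of $z$ towards that of $\sigma(r-1/\tau)$, breaking ties arbitrarily.
Against R he treats $(r',z')$ in the same way, and otherwise $e$ is arbitrary.
When $y_2<4$ first holds, he returns to his equilibrium strategy for good.

Since $\sigma$ is $1$-Lipschitz, induction shows that $\|z-\sigma(r)\|\leq2/\tau$ and $\|z'-\sigma(r')\|\leq2/\tau$ throughout the first phase.
The last column of the table shows that $y_j\geq\tau\ell_j(\xi)$ throughout this phase as well.
By Lemma \ref{curve}, at its end there is $J\in\mathcal{J}$ with
\begin{equation}\label{alive}
y_j\geq-2\quad\text{for all }j\in J.
\end{equation}

Let $\nu$ be the number of periods of the whole resulting play in which somebody stops, and suppose that $\nu<\tau/10$.
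Each of these periods raises $y_2$ by at most $1$.
Every other period of the first phase lowers $y_2$ by $4$, and $y_2$ remains nonnegative in this phase.
The phase therefore has at most $(2\tau+\nu)/4$ periods without a stop.
It ends before the game does, at a state with $0\leq y_2<4$.

From that state the equilibrium is followed.
Since each player can secure his or her reserve, subgame perfection gives $X_2\geq y_2$, and by (\ref{alive}) no member of $J$ is ruined.
Call a period a \textit{default} if nobody stops, player 1 waits and player 2 chooses a free set.
A period that is neither a stop nor a default lowers $y_2$ by at least $1$, so that at most $\nu$ such periods occur after the first phase.
The number of defaults is thus at least
\[
\tau-\frac{2\tau+\nu}{4}-2\nu>\frac{\tau}{4}.
\]
No free set contains $J$, and so every default costs some member of $J$ the amount $12n$.
Apart from these losses, a creditor receives at most $1+c_j\leq2$ per period.
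Hence
\[
\sum_{j\in J}X_j\leq2n\tau-12n\cdot\frac{\tau}{4}=-n\tau,
\]
and some member of $J$ is ruined.
This is a contradiction.

It follows that $\nu\geq\tau/10$, and the deviation gives player 1 the total $10\nu-(\tau-\nu)\geq\tau/10$.
His equilibrium payoff must therefore be $\infty$.
\end{proof}

The defence is the same as in Proposition \ref{safe}.
Player 1 exhausts the reserve of player 2 while keeping alive a group of creditors who cannot all be satisfied unless he is saved.
The difference is that the group may change along the way, and keeping some group alive requires him to trace an endless computation.

\section{Concluding Remarks}

The simple sum criterion was introduced to explain cooperation, but the indifference on which it relies also supports very severe threats.
In regular two-player games their limit can be stated exactly.
A player escapes ruin by being able to avoid losses, or by tying his balance to an opponent who is able to.
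Subject to this, every feasible mean payoff occurs.
By Proposition \ref{capped}, the same description holds in the limit for ordinary finitely repeated games with a fixed and sufficiently large cap on gains and losses.

The results also measure how much the choice of a zero matters.
When totals are compared exactly, $G$ and $G+c$ have the same equilibria.
Under the simple sum criterion, the effect of $c$ on a regular two-player game is given by Definition \ref{protected}, while for the game $G_0$ it cannot be computed at all.

No attempt has been made to minimise the number of players in Theorem \ref{many}, and the case of three players remains open.
The arguments also rely on pure strategies, since a deviating player replies to the action that the opponent is about to take.
An extension to mixed strategies would first require a way of comparing lotteries over $\infty$ and $-\infty$.

\end{document}
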